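# A Hybrid Single-Call Algorithm for Online Multi-Group Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online multi-group learner must compete with the best hypothesis on every group in a large, overlapping family. With smoothed contexts and an empirical risk minimization (ERM) oracle, ordinary regret $\tilde O(\sqrt T)$ costs one oracle call per round. The best known multi-group algorithm for infinite families makes $\mathrm{poly}(T)$ calls per round. We remove this overhead for data that do not react to the learner. Our hybrid estimator combines the previous predictor with one freshly sampled rule. It attains multi-group regret $\tilde O(\sqrt{dT})$ for classes of VC dimension $d$ with exactly one call per round. The result extends to context-dependent swap regret over $K$ actions, at a cost polynomial in $K$. No fixed point is computed and no mixing assumption is made. Against adaptive data, a mini-batch variant attains the same rate with $\lceil\sqrt T\rceil$ calls per round.

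## 1 Introduction

A predictor that is accurate on average can still be poor on a subpopulation. Online multi-group learning (Blum and Lykouris, 2020) therefore asks for small regret against a class $\mathcal H$ on each group of a family $\mathcal G$ simultaneously. It is a special case of wide-range regret (Lehrer, 2003; Blum and Mansour, 2007).

The classical solution keeps one sleeping expert for each pair in $\mathcal G\times\mathcal H$. Acharya et al. (2024) avoid enumerating $\mathcal H$ but run one learner per group. Deng et al. (2024) access both classes through an optimization oracle and obtain regret $\tilde O(\sqrt{dT/\sigma})$ for $\sigma$-smooth contexts. In every round, their method estimates a distribution over pairs by an inner loop of $\mathrm{poly}(T)$ oracle calls. Okoroafor (2026a,b) studies multi-group learning and multicalibration with ERM oracles, with a focus on batch sample complexity.

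Ordinary regret needs no inner loop. One call per round suffices for smoothed contexts (Haghtalab et al., 2022; see also Block et al., 2022) and for i.i.d. contexts (Buzaglo and Hazan, 2026). The difficulty with groups is that a sampled group may not contain the current context. If it does so with probability $q$, about $1/q$ samples are needed to find a usable hypothesis, and the standard analysis cannot ignore $q$ until it falls to about $T^{-1/2}$. To our knowledge, it has remained open whether $\tilde O(\sqrt T)$ multi-group regret is possible with a constant number of calls per round.

**Table 1:** Binary prediction with $\sigma$-smooth contexts and classes of VC dimension $d$.

| Algorithm | Regret | Calls per round | Multi-group | Adaptive data |
|---|---|---|---|---|
| Haghtalab et al. (2022) | $\tilde O(\sigma^{-1/4}\sqrt{dT})$ | $1$ | ✗ | ✓ |
| Deng et al. (2024) | $\tilde O(\sigma^{-1/2}\sqrt{dT})$ | $\mathrm{poly}(T)$ | ✓ | ✓ |
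| **Algorithm 1** | $\tilde O(\sigma^{-1/2}\sqrt{dT})$ | $1$ | ✓ | ✗ |
| **Algorithm 1**, independent contexts | $\tilde O(\sigma^{-1/4}\sqrt{dT})$ | $1$ | ✓ | ✗ |
| **Algorithm 2** | $O(\sigma^{-1/4}\sqrt{dT})$ | $\lceil\sqrt T\rceil$ | ✓ | ✓ |

**Our approach:** We start from an idea of Pham et al. (2020), who build on Tran-Dinh et al. (2019). They remove the nested loops of variance-reduced policy gradient by mixing a biased recursive estimate with a fresh unbiased sample. They control the drift of the sampling distribution through the variance of an importance weight. We apply this design to the learner's prediction, with two changes. The mixing weight depends on the context, and the importance weight appears only in the analysis, because the learner cannot compute it.

For groups, the estimator follows the most recent sample whose group contains the context. That sample is about $1/q$ rounds old, but its error enters the regret with weight $q$. The two factors cancel if the sampling probabilities drift slowly in *relative* terms, and we prove that they do.

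Several ingredients have precedents. The Poisson perturbation and its regret analysis are due to Haghtalab et al. (2022). Prepending rules to a decision list is used in batch learning by Tosh and Hsu (2022) and Globus-Harris et al. (2022). Hart and Mas-Colell (2000) replace a fixed point by one Markov step per round. Comparison with a frozen chain is standard under a mixing assumption (Even-Dar et al., 2009). Multiplicative stability is used for perturbed leaders by Abernethy et al. (2019) and for stationary distributions by Chen and Peng (2020).

**Our contribution:**

- (a) We introduce a hybrid predictor and show that it tracks the required fixed point with one sample per round, however slowly the underlying chain mixes.
- (b) For oblivious smoothed data, we obtain multi-group regret $O(\sqrt{T(d+\log^3T)})$ at fixed $\sigma$ with one oracle call per round. This is optimal in $d$ and $T$ up to the logarithmic term.
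- (c) We extend the guarantee to general classes of context-dependent modification rules.

**Paper outline:** Section 2 states the problem, Section 3 develops the algorithm, and Section 4 gives its guarantees. The proofs are in the Supplementary Document.

## 2 Model and Problem Statement

**Model:** Let $\mathcal X$ be a standard Borel space of contexts, $\mathcal A$ a set of $K\ge2$ actions, $\mathcal Y$ a finite label set, and $\ell:\mathcal A\times\mathcal Y\to[0,1]$ a loss. In round $t=1,\dots,T$, with $T\ge3$, the learner sees $x_t$, plays $a_t$, and then sees $y_t$. Given a family $\mathcal G$ of subsets of $\mathcal X$ and a class $\mathcal H$ of maps $\mathcal X\to\mathcal A$, the multi-group regret is
$$\sup_{g\in\mathcal G,\,h\in\mathcal H}\ \sum_{t:\,x_t\in g}\big[\ell(a_t,y_t)-\ell(h(x_t),y_t)\big].\tag{1}$$

**Classical sleeping-expert methods:** These methods maintain a distribution over pairs $(g,h)$ that favors pairs with large regret. They play $h(x_t)$ for a pair drawn *conditionally on* $x_t\in g$. An oracle supplies unconditional draws, so the conditioning is the expensive step.

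## 3 A New Hybrid Single-Call Algorithm

We first generalize (1) and state the assumptions. We then construct the estimator and the algorithm.

### 3.1 Modification-Rule Model

A *rule* is a map $\phi:\mathcal X\times\mathcal A\to\mathcal A$. For a class $\Phi$ of rules, define
$$\mathrm{Reg}_T:=\sup_{\phi\in\Phi}\sum_{t=1}^T\big[\ell(a_t,y_t)-\ell(\phi(x_t,a_t),y_t)\big].\tag{2}$$
The *group rule* of $(g,h)$ returns $h(x)$ if $x\in g$ and returns $a$ otherwise. For group rules, (2) equals (1). Other classes give swap regret on each group, or swaps that depend on the context.

### 3.2 Assumptions

An *example* is a tuple $z=(x,y,a,\epsilon)$ with $\epsilon\in\{\pm1\}$. Put
$$u_\phi(z):=\epsilon\,[\ell(a,y)-\ell(\phi(x,a),y)].$$
Round $t$ produces $z_t:=(x_t,y_t,a_t,+1)$. We write $S_t$ for the multiset $\{z_1,\dots,z_t\}$ and $+$ for multiset union. All rules, and all suprema over $\Phi$, are assumed measurable.

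**Assumption 3.1.** For a finite multiset $S$, the oracle returns a rule $\mathrm{ERM}(S)\in\arg\max_{\phi\in\Phi}\sum_{z\in S}u_\phi(z)$. The answer is a measurable function of the multiset.

For group rules, this is the joint oracle over pairs used by Deng et al. (2024), restricted to weights $\pm1$.

**Assumption 3.2.** There is $d\ge1$ such that, for every finite list of examples $z_i$ and reals $w_i$,
$$\mathbb E\sup_{\phi\in\Phi}\sum_i\xi_iw_iu_\phi(z_i)\le\Big(d\sum_iw_i^2\Big)^{1/2},$$
where the $\xi_i$ are independent uniform signs.

**Remark 3.1.** A finite class satisfies this with $d=2\log(2|\Phi|)$. Binary group rules satisfy it with $d=O(1+\mathrm{VC}(\mathcal G)+\mathrm{VC}(\mathcal H))$. To see this, split the sum according to $a$. Then apply Dudley's entropy integral and the covering bound of Haussler (1995) to the sets $g\cap\{h\ne a\}$, under the measure proportional to $w_i^2$.

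**Assumption 3.3.** The learner can sample from a distribution $\mu$ on $\mathcal X$. Given the history of rounds $1,\dots,t-1$, the context $x_t$ has density at most $1/\sigma$ with respect to $\mu$.

**Assumption 3.4.** The sequence $(x_t,y_t)_{t\le T}$ is independent of the learner's internal randomness.

The labels are otherwise arbitrary, and the data may be dependent over time. We say that the *contexts are independent* if each $x_t$ is independent of the earlier data. Define
$$\kappa_0:=\frac{2K|\mathcal Y|}{\sigma},\qquad \kappa:=\begin{cases}\kappa_0&\text{if the contexts are independent},\\ \kappa_0/\sigma&\text{otherwise}.\end{cases}$$

### 3.3 Optimality Condition

Let $\nu$ be the product of $\mu$ with the uniform law on $\mathcal Y\times\mathcal A\times\{\pm1\}$. A *Poisson batch* $\Pi$ consists of a $\mathrm{Poisson}(n)$ number of independent draws from $\nu$.

Let $P_\phi(x)$ be the $K\times K$ matrix with entries $\mathbb 1\{\phi(x,a)=b\}$. The perturbed leader of round $t$ induces the stochastic matrix
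$$N_t(x):=\mathbb E_\Pi\,P_{\mathrm{ERM}(S_{t-1}+\Pi)}(x).$$
Suppose that $a_t$ is drawn from a row vector $\pi_t(x_t)$, and let $\ell_t:=\ell(\cdot,y_t)$. The usual fixed-point condition is $\pi_t=\pi_tN_t$. We only need to control the *residual*
$$r_t:=\mathbb E\big[\pi_t(x_t)\,(I-N_t(x_t))\,\ell_t\big].$$

### 3.4 The Hybrid Estimator

**Unbiased estimator:** With a fresh batch $\Pi_t$, one call gives $\phi_t:=\mathrm{ERM}(S_{t-1}+\Pi_t)$. The matrix $P_{\phi_t}(x)$ is unbiased for $N_t(x)$, but its fixed points need not be close to those of $N_t(x)$.

**Hybrid estimator:** We apply the new rule to the previous predictor and average:
$$\pi_t(x):=(1-\alpha)\,\pi_{t-1}(x)+\alpha\,\pi_{t-1}(x)P_{\phi_t}(x).\tag{3}$$
We use $\alpha=1$ for group rules and $\alpha=1/2$ for general rules. For the group rule of $(g_t,h_t)$, this reads
$$\pi_t(x)=\mathbb 1\{x\notin g_t\}\,\pi_{t-1}(x)+\mathbb 1\{x\in g_t\}\,\delta_{h_t(x)}.$$
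Given $x\in g_t$, the second term is an exact sample of the sleeping-expert prediction. The first term is biased, because it comes from earlier distributions.

### 3.5 The Complete Algorithm

> **Algorithm 1 (Hybrid perturbed leader)**
>
> **Initialization:** Choose $n>0$ and $\alpha$. Let $\pi_0$ be uniform and $S_0:=\emptyset$.
>
> **For** $t=1,\dots,T$:
> 1. Draw a Poisson batch $\Pi_t$ and set $\phi_t:=\mathrm{ERM}(S_{t-1}+\Pi_t)$.
> 2. Define $\pi_t$ by (3).
> 3. Observe $x_t$, play $a_t\sim\pi_t(x_t)$, and observe $y_t$.
> 4. Set $S_t:=S_{t-1}+z_t$.

The predictor is stored as the list $\phi_1,\dots,\phi_t$. Computing $\pi_t(x_t)$ takes at most $Kt$ rule evaluations and no oracle call.

### 3.6 Mini-batch variant

An adversary who observes the actions may learn the stored rules. For this case we refresh the predictor more often.

> **Algorithm 2 (Mini-batch variant).** Run Algorithm 1, but in each round repeat the draw and the update (3) $B$ times, with independent batches and the same $S_{t-1}$.

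For this variant we drop Assumption 3.4. The pair $(x_t,y_t)$ may depend on the entire past, though not on the learner's randomness in round $t$. The resulting $O(1/B)$ residual parallels the expected fixed points of Zhang et al. (2024).

## 4 Regret Analysis

We first bound the residual and then convert it into regret.

### 4.1 Properties of the hybrid estimator

Let $\|\cdot\|$ denote the supremum norm and its induced matrix norm. For a stochastic matrix $N$ and a matrix $\Delta$ with zero row sums, define
$$|\Delta|_N:=\sum_{a\ne b}\frac{|\Delta_{ab}|}{N_{ab}+1/T},\qquad M:=(1-\alpha)I+\alpha N,\qquad W_k(N):=M^k(I-N).$$

The first lemma says that one example changes even small transition probabilities by a small relative amount.

**Lemma 4.1 (Relative stability).** Under Assumptions 3.1, 3.3 and 3.4, if $n\ge\kappa\log T$ and $1\le s<t\le T$, then
$$\mathbb E\,\big|N_{s+1}(x_t)-N_s(x_t)\big|_{N_s(x_t)}\le2K^2\sqrt{\kappa\log T/n}.$$

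The second says that such a change has an effect of order $1/k$ on the residual $k$ steps later. Call $N$ a *group matrix* if $N=(1-q)I+\mathbf 1m$, where $m\ge0$ is a row vector with sum $q\le1$. For group rules, every $N_t(x)$ has this form.

**Lemma 4.2 (Sensitivity without mixing).** For $1\le k\le T$,
$$\|W_k(N)\|\le\frac\Gamma k,\qquad\|W_k(N')-W_k(N)\|\le\frac\Gamma k\,|N'-N|_N$$
in each of the following cases:

- (i) $N,N'$ are group matrices, $\alpha=1$, and $\Gamma=16$.
- (ii) $N,N'$ are arbitrary stochastic matrices, $\alpha=1/2$, and $\Gamma=CK^8\log^3T$ for an absolute constant $C$.

**Lemma 4.3 (Tracking).** Under the hypotheses of Lemma 4.1, Algorithm 1 satisfies
$$r_t\le\Gamma/t+4\Gamma K^2\sqrt{\kappa\log^3T/n}.$$

### 4.2 Complexity Estimates

Define the potential $\Psi(S):=\mathbb E_\Pi\max_{\phi}\sum_{z\in S+\Pi}u_\phi(z)$.

**Lemma 4.4 (One-round analysis).** Under Assumptions 3.1–3.3, both algorithms satisfy
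$$\mathbb E\Psi(S_t)\le\mathbb E\Psi(S_{t-1})+r_t+\sqrt{2d\kappa_0/n}.$$

**Theorem 4.1.** Under Assumptions 3.1–3.4, Algorithm 1 makes one oracle call per round and satisfies
$$\mathbb E\,\mathrm{Reg}_T\le\sqrt{dn}+T\sqrt{\frac{2d\kappa}n}+4\Gamma K^2T\sqrt{\frac{\kappa\log^3T}n}+2\Gamma\log T.\tag{4}$$
In particular, with $c:=1+\Gamma K^2\sqrt{\log^3T/d}$ and $n:=cT\sqrt\kappa$,
$$\mathbb E\,\mathrm{Reg}_T\le9\,\kappa^{1/4}\sqrt{c\,dT}.\tag{5}$$

**Corollary 4.1.**

- (a) For multi-group learning with $K=|\mathcal Y|=2$, Algorithm 1 has expected regret $O\big(\sigma^{-1/2}\sqrt{T(d+\log^3T)}\big)$.
- (b) For general rules, it has expected regret $\tilde O\big(K^{21/4}|\mathcal Y|^{1/4}\sigma^{-1/2}\sqrt{dT}\big)$.
- (c) If the contexts are independent, $\sigma^{-1/2}$ improves to $\sigma^{-1/4}$ in (a) and (b).
- (d) Without Assumption 3.4, Algorithm 2 with $B=\lceil\sqrt T\rceil$ and $n=T\sqrt{\kappa_0}$ has expected regret at most $3\kappa_0^{1/4}\sqrt{dT}+\Gamma\sqrt T$.

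The supremum over groups is inside the expectation in all these bounds. If $\mathcal X\in\mathcal G$, then (1) dominates ordinary regret. For the 0–1 loss and $T\ge\mathrm{VC}(\mathcal H)$, the latter is $\Omega(\sqrt{\mathrm{VC}(\mathcal H)\,T})$ when contexts are uniform on a shattered set and labels are random. Hence no number of oracle calls can improve the dependence of (a) on $d$ and $T$, apart from the logarithmic term.

## 5 Conclusion

For oblivious smoothed data, one ERM call per round suffices for near-optimal regret on all groups at once. The same recursion handles context-dependent swap regret. Three limitations remain. We do not know whether one call suffices against adaptive data. Our bounds scale with $T$ rather than with the size of each group, and the learner needs samples from $\mu$.

---

# Supplementary Document

## A Regret Analysis

Let $\mathcal F_t$ be generated by the data and the learner's randomness in rounds $1,\dots,t$. We use two standard identities for a Poisson batch (Last and Penrose, 2017). For bounded measurable $H$ and $w$, the Mecke formula and the exponential formula state that
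$$\mathbb E\sum_{z\in\Pi}H(z,\Pi)=n\int\mathbb E\,H(z,\Pi+z)\,d\nu(z),\tag{6}$$
$$\log\mathbb E\exp\sum_{z\in\Pi}w(z)=n\int(e^{w}-1)\,d\nu.\tag{7}$$

The last three coordinates of an example take $2K|\mathcal Y|$ values. By Assumption 3.3, the law of $z_t$ given $\mathcal F_{t-1}$ therefore has density at most $\kappa_0$ with respect to $\nu$.

### A.1 Proof of Lemma 4.1: Bound on the Relative Drift

Let $\lambda$ be the law of $x_t$ if the contexts are independent, and let $\lambda=\mu$ otherwise. Given $\mathcal F_s$, the law of $x_t$ equals $\lambda$ in the first case. In the second case it is at most $\lambda/\sigma$, by the tower property. Hence, given $\mathcal F_{s-1}$, the pair $(z_s,x_t)$ has a density $\rho(z,x)\le\kappa$ with respect to $\nu\otimes\lambda$. Condition on $\mathcal F_{s-1}$ from now on.

Fix $a\ne b$ and $x$, and define
$$J(\Pi):=\mathbb 1\{\mathrm{ERM}(S_{s-1}+\Pi)(x,a)=b\},\qquad p:=\mathbb EJ(\Pi),\qquad p(z):=\mathbb EJ(\Pi+z).$$
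Then $N_s(x)_{ab}=p$ and $N_{s+1}(x)_{ab}=p(z_s)$.

Put $w(z):=\rho(z,x)\,\mathrm{sign}(p(z)-p)$ and $v(x):=\int\rho(z,x)^2\,d\nu(z)$. Consider the centered, signed importance weight
$$\omega:=\frac1n\sum_{z\in\Pi}w(z)-\int w\,d\nu.$$
By (6),
$$\int\rho(z,x)\,|p(z)-p|\,d\nu(z)=\int w(z)(p(z)-p)\,d\nu(z)=\mathbb E[J\omega].$$

Let $\theta:=\sqrt{n\log T/\kappa}$. Since $n\ge\kappa\log T$, we have $|\theta w/n|\le1$. Formula (7) and the bound $e^y-1-y\le y^2$ for $|y|\le1$ give $\log\mathbb Ee^{\theta\omega}\le\theta^2v(x)/n$.

Set $\tau:=\log T+\theta^2v(x)/n\ge1$. Since $y\le e^y$, we have $J\theta\omega\le J\tau+e^{\theta\omega-\tau}$. Taking expectations,
$$\theta\,\mathbb E[J\omega]\le p\tau+1/T\le(p+1/T)\,\tau.$$
Therefore
$$\int\rho(z,x)\frac{|p(z)-p|}{p+1/T}\,d\nu(z)\le\frac{\log T}\theta+\frac{\theta v(x)}n.$$
Integrate over $x\sim\lambda$. Because $\rho$ is a probability density bounded by $\kappa$, we have $\int v\,d\lambda\le\kappa$. The integral is thus at most $2\sqrt{\kappa\log T/n}$. Summing over $a\ne b$ proves the lemma. $\square$

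### A.2 Proof of Lemma 4.2: Sensitivity of the Residual

Both classes of matrices are convex. Let $\partial W_k$ denote the derivative at $N$ in a direction $\Delta$ that is a difference of two matrices in the class. It suffices to prove
$$\|W_k(N)\|\le\frac\Gamma{4k},\qquad\|\partial W_k\|\le\frac\Gamma{2k}|\Delta|_N.\tag{8}$$
Indeed, take $\Delta=N'-N$. If $|\Delta|_N\ge1/2$, the first bound and the triangle inequality give the claim. Otherwise every $\tilde N$ between $N$ and $N'$ satisfies $\tilde N_{ab}+1/T\ge(N_{ab}+1/T)/2$ for $a\ne b$. Then $|\Delta|_{\tilde N}\le2|\Delta|_N$, and we integrate the second bound along the segment.

**Case (i).** Here $I-N=qI-\mathbf 1m$ and $m(I-N)=0$, so $W_k(N)=(1-q)^k(I-N)$. Hence $\|W_k(N)\|\le2q(1-q)^k\le1/k$.

Let $\delta$ be the $\ell_1$ norm of the derivative of $m$. Then $|\partial q|\le\delta$ and $\|\Delta\|\le2\delta$. Since $N_{ab}=m_b\le q$ for $a\ne b$ and $k\le T$, we also have $\delta\le(q+1/k)|\Delta|_N$. Thus
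$$\|\partial W_k\|\le2\delta(1+kq)(1-q)^{k-1}\le\frac2k(1+kq)^2e^{1-kq}\,|\Delta|_N\le\frac8k|\Delta|_N,$$
where we used $(1+y)^2e^{1-y}\le4$ for $y\ge0$. This proves (8) with $\Gamma=16$.

**Case (ii).** Now $M=(I+N)/2$ and $W_k(N)=2M^k(I-M)$. Step 1 below quantifies the polygon argument of Dmitriev and Dynkin (1946). Step 2 is a standard use of the Ritt resolvent condition (see Nagy and Zemánek, 1999).

*Step 1: a resolvent bound.* Let $f\in\mathbb C^K$ with $\|f\|=1$, let $0<\vartheta\le\pi$, and put $\gamma:=\|(e^{i\vartheta}I-M)f\|$. We claim that
$$\gamma\ge\vartheta/(6\pi K^2).\tag{9}$$
If $\vartheta\ge\pi/K$, then
$$\gamma\ge|e^{i\vartheta}-\tfrac12|-\tfrac12\ge\tfrac12(1-\cos\vartheta)\ge\vartheta^2/\pi^2\ge\vartheta/(\pi K).$$

Suppose that $\vartheta<\pi/K$, and rotate $f$ so that $f(a)=1$ for some $a$. Some angle is at circular distance at least $\pi/K$ from the arguments of all nonzero entries of $f$. Hence there is an integer $1\le j\le3\pi/\vartheta$ such that $j\vartheta$ is at distance at least $\pi/(2K)$ from all of them. Since $(M^jf)(a)$ is a convex combination of the entries,
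$$\mathrm{Re}\big(e^{-ij\vartheta}(M^jf)(a)\big)\le\cos\frac\pi{2K}\le1-\frac1{2K^2}.$$
Telescoping gives $|(M^jf)(a)-e^{ij\vartheta}|\le j\gamma$. So $j\gamma\ge1/(2K^2)$, which proves (9). Negative angles follow by conjugation.

For $\zeta=re^{i\vartheta}$ with $r>1$ and $|\vartheta|\le\pi$, we obtain
$$\|(\zeta I-M)f\|\ge\max\Big\{r-1,\ \frac{|\vartheta|}{6\pi K^2}-(r-1)\Big\}.$$
Since $|\zeta-1|\le r-1+|\vartheta|$, it follows that
$$\|(\zeta I-M)^{-1}\|\le R/|\zeta-1|,\qquad R:=1+12\pi K^2.$$

*Step 2: decay of the residual.* On the circle $|\zeta|=1+1/(k+1)$, Cauchy's formula gives
$$(k+1)M^k(I-M)=\frac1{2\pi i}\oint\zeta^{k+1}(I-M)(\zeta I-M)^{-2}\,d\zeta.$$
The matrix $(I-M)(\zeta I-M)^{-1}=I+(1-\zeta)(\zeta I-M)^{-1}$ has norm at most $1+R$. Also $|\zeta|^{k+1}\le e$ and $\oint|d\zeta|/|\zeta-1|=O(\log(k+2))$. Hence, for some $\Lambda=O(K^4\log T)$,
$$\|M^k(I-M)\|\le\Lambda/(k+1),\qquad0\le k\le T.\tag{10}$$

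*Step 3: the influence of one transition.* Fix $1\le L\le T+1$, a real vector $f$ with $\|f\|\le1$, a start $a_0$, and $a\ne b$. Let $(X_j)$ be the Markov chain with kernel $M$ started at $a_0$. Put
$$f_j:=M^{L-j}f,\qquad V_j:=|f_j(X_j)-f_j(a)|.$$
If $X_j=a$, then $V_j=0$ and
$$\mathbb E[V_{j+1}\mid X_j]\ge M_{ab}\,|f_{j+1}(b)-f_{j+1}(a)|.$$
If $X_j\ne a$, then Jensen's inequality, $Mf_{j+1}=f_j$ and (10) give
$$\mathbb E[V_{j+1}\mid X_j]\ge|f_j(X_j)-f_{j+1}(a)|\ge V_j-\Lambda/(L-j).$$
Take expectations, sum over $j<L$, and use $0\le V_j\le2$:
$$\sum_{j<L}(M^j)_{a_0a}\,M_{ab}\,|f_{j+1}(b)-f_{j+1}(a)|\le2+3\Lambda\log T.$$
With $1/T$ in place of $M_{ab}$, the sum is at most $2L/T\le3$.

Now use $N_{ab}=2M_{ab}$ and $(\Delta f)(a)=\sum_{b\ne a}\Delta_{ab}(f(b)-f(a))$. With $\Lambda':=7+6\Lambda\log T$, we get
$$\sum_{j<L}\big|(M^j\Delta M^{L-1-j}f)(a_0)\big|\le\Lambda'|\Delta|_N.\tag{11}$$
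In particular, $D_L:=\sum_{j<L}M^j\Delta M^{L-1-j}$ satisfies $\|D_L\|\le\Lambda'|\Delta|_N$. We set $D_0:=0$.

*Step 4: the derivative.* The derivative of $M$ is $\Delta/2$. For each $0\le j\le k$, the product rule applied to $2M^j(I-M)M^{k-j}$ gives
$$\partial W_k=D_jM^{k-j}(I-M)-M^j\Delta M^{k-j}+M^j(I-M)D_{k-j}.$$
Average this identity over $\lfloor k/3\rfloor\le j\le\lceil2k/3\rceil$. There are at least $k/3$ such indices, and each has $j+1\ge k/3$ and $k-j+1\ge k/3$.

By (10), each outer term has norm at most $3\Lambda\Lambda'|\Delta|_N/k$. By (11) with $L=k+1$, the average of the middle terms has norm at most $3\Lambda'|\Delta|_N/k$. Since $\Lambda\Lambda'=O(K^8\log^3T)$, these bounds and (10) prove (8). $\square$

### A.3 Proof of Lemma 4.3: Tracking Error of the Hybrid Estimator

Fix $t$, and evaluate every predictor and matrix at $x_t$. For $1\le s\le t$, let
$$A_s:=\mathbb E[\pi_sW_{t-s}(N_s)\ell_t].$$
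This is the residual that would result if the sampling distribution were frozen at round $s$. In particular, $A_t=r_t$.

By Assumption 3.4, the batch $\Pi_s$ is independent of $(\mathcal F_{s-1},x_t,y_t)$. Given these, (3) shows that $\pi_s$ has mean $\pi_{s-1}((1-\alpha)I+\alpha N_s)$. Therefore
$$A_s=\mathbb E[\pi_{s-1}W_{t-s+1}(N_s)\ell_t].$$
Lemma 4.2 now gives $A_1\le\Gamma/t$. For $s<t$, Lemmas 4.2 and 4.1 give
$$A_{s+1}-A_s=\mathbb E\big[\pi_s\big(W_{t-s}(N_{s+1})-W_{t-s}(N_s)\big)\ell_t\big]\le\frac{\Gamma}{t-s}\cdot2K^2\sqrt{\frac{\kappa\log T}n}.$$
This step uses only the matrix norm, so it holds however $N_{s+1}$ is correlated with $\pi_s$. Sum over $s$ and use $\sum_{k\le T}1/k\le2\log T$. $\square$

### A.4 Proof of Lemma 4.4: One-Round Estimate

This is the Poissonization argument of Haghtalab et al. (2022), written with (6). Condition on $\mathcal F_{t-1}$, write $S=S_{t-1}$, and let $\rho\le\kappa_0$ be the density of $z_t$. Let $\Pi$ be a batch independent of the whole process.

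Optimality of the oracle gives
$$\Psi(S+z)-\Psi(S)\le\mathbb E_\Pi\,u_{\mathrm{ERM}(S+\Pi+z)}(z).$$
Integrate against $\rho$ and apply (6). With $\phi':=\mathrm{ERM}(S+\Pi)$, the expected increase of $\Psi$ is at most
$$\mathbb E\,\frac1n\sum_{z\in\Pi}\rho(z)u_{\phi'}(z)\le\mathbb E\int\rho\,u_{\phi'}\,d\nu+\mathbb E\sup_\phi\Big[\frac1n\sum_{z\in\Pi}\rho(z)u_\phi(z)-\int\rho\,u_\phi\,d\nu\Big].$$

The first term equals $\mathbb E\big[((I-N_t(x_t))\ell_t)(a_t)\mid\mathcal F_{t-1}\big]$. Given $(\mathcal F_{t-1},\pi_t,x_t,y_t)$, the action has law $\pi_t(x_t)$. So this term has expectation $r_t$.

In the second term, Jensen's inequality lets us replace the integral by the corresponding sum over an independent batch $\Pi'$. The union $\Pi+\Pi'$ is a Poisson process of intensity $2n\nu$. Given the union, each point belongs to $\Pi$ or $\Pi'$ according to an independent fair coin. By Assumption 3.2, the term is at most
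$$\frac1n\,\mathbb E\Big(d\sum_{z\in\Pi+\Pi'}\rho(z)^2\Big)^{1/2}\le\Big(\frac{2d}n\int\rho^2\,d\nu\Big)^{1/2}\le\sqrt{\frac{2d\kappa_0}n}.\qquad\square$$

### A.5 Proof of Theorem 4.1: Regret Bound

Under $\nu$, the sign $\epsilon$ is uniform and independent of the other coordinates. Hence each $u_\phi$ has mean zero, and $\mathrm{Reg}_T\le\Psi(S_T)$. Assumption 3.2 gives $\Psi(\emptyset)\le\mathbb E\sqrt{d|\Pi|}\le\sqrt{dn}$.

If $n\ge\kappa\log T$, we sum Lemma 4.4 over $t$ and insert Lemma 4.3 to obtain (4). Otherwise the third term of (4) exceeds $T$, and (4) holds because $\mathrm{Reg}_T\le T$.

Now take $n=cT\sqrt\kappa$. Since $c\ge1$ and $\Gamma K^2\log^{3/2}T\le c\sqrt d$, the first three terms of (4) total at most $(5+\sqrt2)\kappa^{1/4}\sqrt{cdT}$. If $cd>T$, then (5) is trivial. Otherwise $\Gamma\log T\le cd\le\sqrt{cdT}$, and (5) follows. $\square$

### A.6 Proof of Corollary 4.1: Complexity of Algorithms 1 and 2

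For (a), we have $\Gamma=16$, $\kappa\le8/\sigma^2$, and $cd=d+64\sqrt{d\log^3T}=O(d+\log^3T)$. For (b), we have $c=O(K^{10}\log^{9/2}T)$ and $\kappa\le2K|\mathcal Y|/\sigma^2$. For (c), we have $\kappa=\kappa_0$. Each claim follows from (5).

For (d), the $B$ batches of round $t$ are independent of each other and of $(\mathcal F_{t-1},x_t,y_t)$. Thus, by Lemma 4.2,
$$r_t=\mathbb E\big[\pi_{t-1}(x_t)\,W_B(N_t(x_t))\,\ell_t\big]\le\Gamma/B.$$
Summing Lemma 4.4 as in Section A.5 gives
$$\mathbb E\,\mathrm{Reg}_T\le\sqrt{dn}+T\sqrt{2d\kappa_0/n}+\Gamma T/B.$$
The stated choices of $n$ and $B$ complete the proof. $\square$
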